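# Exceedance Limits and Threshold Stability of the Fractional Poisson Process with Seasonal Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional Poisson process (FPP) is used for extreme events because it arises as a limit of threshold exceedances and keeps its form when the threshold is raised. Mendel and Fried let its tail parameter $\beta$ and scale parameter $\sigma$ depend on the calendar time of the latest event. We ask whether the two properties survive. We consider independent magnitudes, possibly with a seasonal distribution, observed at arbitrary random times. In this setting, the seasonal FPP can be an exceedance limit only if $\beta$ is almost everywhere constant. A seasonal scale is impossible for $\beta=1$, but possible for every constant $\beta<1$. For constant $\beta<1$ and Lipschitz continuous $\sigma$, we give a necessary and sufficient condition, a universal bound on the seasonal amplitude of $\sigma^\beta$, and the exact critical amplitude in the limit of rare events. Threshold stability fails whenever there is seasonality: if a seasonal FPP remains one after thinning with a continuous periodic probability in $(0,1)$, then its parameters and this probability are almost everywhere constant.

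## 1 Introduction

The fractional Poisson process (Laskin, 2003) is the renewal process with Mittag-Leffler return times. Blender et al. (2015) used it for vorticity extremes, and Hees et al. (2021) for solar flares. Its use for extremes rests on two facts from thinning theory (see Gorenflo and Mainardi, 2018; Hees et al., 2021). If independent, identically distributed magnitudes are observed after independent waiting times with a regularly varying tail of index $\beta<1$, the rescaled exceedance times of a high threshold approach an FPP. Moreover, raising the threshold turns one FPP into another.

Mendel and Fried (2025) introduced a seasonal FPP, in which each return time is Mittag-Leffler distributed with parameters determined by the day on which it starts. They fitted it to exceedances of the 99% quantile of relative vorticity and found annual cycles in both parameters. They motivate the Mittag-Leffler distribution by the homogeneous limit theorem. This leads to our question: *which seasonal FPPs are themselves limits of threshold exceedances, and which can hold at two thresholds?*

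The limits of thinned point processes are the Cox processes (Mecke, 1968; Kallenberg, 1975). Kingman (1964) characterized the renewal processes that are Cox, and the homogeneous FPP is one of them (Meerschaert et al., 2011). Yannaros (1988a, b) inverted the thinning of renewal processes and showed that a gamma renewal process with shape above one is not a thinning of anything. These are the closest earlier results. They require identically distributed return times, so they do not cover the seasonal FPP. The Cox question has recently also been studied for Hawkes processes (arXiv:2612.26908). The inhomogeneous FPPs that Leonenko et al. (2017) and Beghin and Ricciuti (2019) obtain from inverse subordinators are different models, which are Cox by construction.

We find that the two parameters play different roles. A seasonal tail parameter cannot be produced by independent exceedances. For a constant $\beta<1$, a Lipschitz continuous seasonal scale can be produced if its amplitude is small enough. The relevant quantity is the absolute amplitude of $\sigma^\beta$, so the admissible relative amplitude vanishes as events become rare.

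Section 2 defines the model and states the results. Section 3 applies them to particular seasonal patterns, and Section 4 discusses their scope. All proofs are in the appendix.

## 2 Methodology

### 2.1 The Seasonal FPP and Exceedance Limits

The Mittag-Leffler distribution with parameters $\beta\in(0,1]$ and $\sigma>0$ has survival function $E_\beta(-(x/\sigma)^\beta)$, density $f_{\beta,\sigma}$ and Laplace transform $1/(1+\sigma^\beta z^\beta)$.

Time is measured in years. Let $\beta(\cdot)\le1$ and $\sigma(\cdot)$ be positive Borel functions of period one, bounded and bounded away from zero. The *seasonal FPP* is the point process $N=\{T_1,T_2,\dots\}$, where $T_0=0$ and $(T_n)$ is the Markov chain with transition density
$$k(s,t)=f_{\beta(s),\sigma(s)}(t-s),\qquad t>s.$$
The daily model of Mendel and Fried corresponds to step functions with 365 steps.

Let $\xi$ be any locally finite point process of observation times on $[0,\infty)$. Given $\xi$, let the magnitudes be independent, with a distribution that depends only on the time of observation. The exceedance times are then the *$p(\cdot)$-thinning* of $\xi$: a point at $t$ is retained with probability $p(t)$, independently of the others. We call $N$ an *exceedance limit* if it is the limit in distribution of $p_n(\cdot)$-thinnings of point processes $\xi_n$, with $\sup_t p_n(t)\to0$.

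We use two classical theorems. A point process is Cox, that is, Poisson with a random intensity measure, if and only if it is a $p$-thinning for every constant $p\in(0,1)$ (Mecke, 1968). The Cox processes are also exactly the limits in distribution of $p_n$-thinnings with constants $p_n\to0$ (Kallenberg, 1975). A $p(\cdot)$-thinning is a $(\sup p)$-thinning of another process. Hence $N$ is an exceedance limit if and only if it is a Cox process.

### 2.2 Restrictions on the Seasonal Parameters

The first restriction already applies at a single fixed threshold.

**Theorem 1.** *Suppose that the seasonal FPP is a $p$-thinning of some point process for some $p\in(0,1)$. Then $\beta(\cdot)$ is almost everywhere constant. If this constant is one, then $\sigma(\cdot)$ is also almost everywhere constant.*

For Theorems 2–4, let $\beta\in(0,1)$ be constant, and write
$$m(t)=\sigma(t)^\beta,\qquad m_*=\inf m,\qquad m^*=\sup m,\qquad \bar m=\int_0^1m(t)\,dt .$$

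**Theorem 2.** *Let $\beta\in(0,1)$ be constant and let $N$ be an exceedance limit.*

*(a) If $\sigma$ is a step function with finitely many steps per year, all steps have the same value.*

*(b) If $\sigma$ is continuous, then*
$$\bar m-m_*\le\frac{1+e}{\Gamma(1+\beta)}<4.2 .$$

### 2.3 Characterization of the Admissible Scale Functions

Let $\ell(x)=\beta x^{-1-\beta}/\Gamma(1-\beta)$ be the Lévy density of the $\beta$-stable subordinator. For Lipschitz continuous $m$ and $s\ge0$, consider the equation
$$w_s(t)=\ell(t-s)+\int_s^t w_s(u)\Big(1-\frac{m(u)}{m(s)}\Big)k(u,t)\,du,\qquad t>s.\tag{1}$$
Up to null sets, it has exactly one solution for which $w_s-\ell(\cdot-s)$ is locally integrable on $[s,\infty)$; see Section A.4.

**Theorem 3.** *Let $\beta\in(0,1)$ be constant and let $\sigma$ be Lipschitz continuous. Then $N$ is an exceedance limit if and only if $w_s\ge0$ almost everywhere for every $s\in[0,1)$.*

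Theorems 1 and 3 together classify all seasonal FPPs with continuous $\beta(\cdot)$ and Lipschitz continuous $\sigma(\cdot)$. To turn (1) into an explicit test, define the Marchaud derivative
$$A\varphi(s)=\int_0^\infty\big(\varphi(s)-\varphi(s+x)\big)\ell(x)\,dx$$
and the numbers
$$\rho_\beta=\sup_{x>0}\frac{f_{\beta,1}(x)}{\ell(x)},\qquad \Delta(m)=\rho_\beta\max_s\big(-Am(s)\big).$$
We have $\rho_\beta=1$ for $\beta\le1/2$, and $1<\rho_\beta\le1/\sin^2(\pi\beta)$ for $\beta>1/2$; see Section A.5. The index $\Delta(m)$ is nonnegative and does not change when a constant is added to $m$.

**Theorem 4.** *For every constant $\beta\in(0,1)$ there is a $C_\beta<\infty$ with the following property. Let $m$ have Lipschitz constant $L$, and suppose that*
$$\varepsilon:=C_\beta\,L(1+L)^3\,\frac{\log(1+m_*)}{m_*}\le1 .$$
*Then $N$ is an exceedance limit if $\Delta(m)\le1-\varepsilon$, and it is not an exceedance limit if $\Delta(m)>1+\varepsilon$.*

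Since $\log(1+m_*)\le m_*$ and $\Delta(m)$ is at most a constant times $L$, we obtain two consequences.

**Corollary 1.** *Let $\beta\in(0,1)$ be constant.*

*(a) There is a $c_\beta>0$ such that $N$ is an exceedance limit whenever $m$ has Lipschitz constant at most $c_\beta$, whatever the values of $m_*$ and $m^*/m_*$.*

*(b) Let $m=m_0+m_1(\cdot)$ with $m_1$ periodic and Lipschitz continuous. If $\Delta(m_1)<1$, then $N$ is an exceedance limit for all sufficiently large $m_0$. If $\Delta(m_1)>1$, it fails to be one for all sufficiently large $m_0$.*

### 2.4 Changing the Threshold

Raising the threshold thins the exceedances once more. For constant parameters and constant $p$, the result is an FPP with scale $\sigma p^{-1/\beta}$. This property has no seasonal counterpart.

**Theorem 5.** *Let $N$ be any seasonal FPP, and let $p(\cdot)$ be continuous, of period one, with values in $(0,1)$. If the $p(\cdot)$-thinning of $N$ is again a seasonal FPP, then $p(\cdot)$ is constant, and $\beta(\cdot)$ and $\sigma(\cdot)$ are almost everywhere constant.*

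## 3 Analysis of Seasonal Patterns

**A harmonic cycle.** Let $\beta<1$ be constant and $\sigma(t)^\beta=m_0+a\cos(2\pi t)$ with $0<a<m_0$. Since $Ae^{i\lambda s}=(-i\lambda)^\beta e^{i\lambda s}$, we have $\Delta(m)=a/a_\beta$, where
$$a_\beta=\frac{1}{(2\pi)^\beta\rho_\beta}.$$
For every $m_0$, the process is an exceedance limit if $a\le c_\beta/(2\pi)$, and it is not one if $a\ge4.2$. For large $m_0$, Theorem 4 confines the transition to an interval of length $O(\log m_0/m_0)$ around $a_\beta$. For example, $a_{1/2}=1/\sqrt{2\pi}$. As $\beta\to1$, we have $\rho_\beta\ge f_{\beta,1}(2)/\ell(2)\to\infty$. Thus $a_\beta\to0$, in line with Theorem 1.

**A fixed relative pattern.** Let $\beta<1$ be constant and $\sigma=\tau\sigma_1$, with $\sigma_1$ positive, periodic, Lipschitz continuous and nonconstant. Corollary 1(a) gives an exceedance limit for all small $\tau$, and Theorem 2(b) excludes one for all large $\tau$. A fixed relative pattern is therefore admissible for frequent events and inadmissible for very rare ones.

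**Daily parameters.** By Theorems 1 and 2(a), the model with 365 parameter pairs is an exceedance limit only if all pairs agree. For a constant $\beta<1$ and a mildly varying scale, linear interpolation of $\sigma^\beta$ removes this obstruction, by Corollary 1(a). No interpolation removes the obstruction caused by a seasonal tail parameter.

## 4 Summary and Conclusion

For independent magnitudes, the limit argument behind the FPP extends to a seasonal scale of limited amplitude when $\beta<1$, but it does not extend to a seasonal tail parameter. For Lipschitz continuous scales, equation (1) gives the exact condition, and $\Delta(m)=1$ is the boundary for rare events. Even an admissible seasonal model is tied to the threshold at which it was specified.

These results concern exact distributions. They do not show that the seasonal FPP fits a finite record poorly, and Theorem 1 in particular relies on very long return times. They also do not cover serially dependent magnitudes. They do imply that an annual cycle in $\hat\beta$, such as that found for vorticity extremes, cannot be read as the parameter of an exact limit model for independent exceedances. We have not evaluated $C_\beta$, so a particular fitted scale curve should be checked with (1).

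## A Appendix

### A.1 Preliminaries and Inverse Thinning

The standard facts on the Mittag-Leffler function used here can be found in Gorenflo et al. (2020). Put $\mu=\sigma^\beta$ and $\gamma=1/\Gamma(1+\beta)$. The distribution function $F$ and the survival function $\bar F$ satisfy
$$F(x)\sim\frac{\gamma x^\beta}{\mu}\quad(x\to0),\qquad \bar F(x)\sim\frac{\mu x^{-\beta}}{\Gamma(1-\beta)}\quad(x\to\infty,\ \beta<1).\tag{A-1}$$
The function $y\mapsto E_\beta(-y)$ is completely monotone, hence log-convex, and has slope $-\gamma$ at zero. Therefore $\bar F(1)\ge e^{-\gamma/\mu}$ and $f_{\beta,\sigma}(x)\le\beta\gamma x^{\beta-1}/\mu$. The density is positive and decreasing, so comparison with its integral gives
$$e^{-\gamma/\mu}\le\sum_{j\ge0}f_{\beta,\sigma}(x+j)\le1+\frac{\beta\gamma x^{\beta-1}}{\mu},\qquad 0<x\le1.\tag{A-2}$$

We write $F_s$ for the distribution function of a return time starting at $s$, and set $q=1-p$ and $K\varphi(s)=\int k(s,t)\varphi(t)\,dt$. The norm
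$$\|K\|_z=\sup_s\int_s^\infty e^{-z(t-s)}|k(s,t)|\,dt$$
is submultiplicative, and $\|K\|_z\to0$ as $z\to\infty$. For large $z$, the series
$$H=\sum_{n\ge1}K^n,\qquad G_p=K(pI+qK)^{-1}=\sum_{n\ge1}p^{-n}(-q)^{n-1}K^n$$
thus converge in this norm. Their kernels $h$ and $g_p$ are invariant under $(s,t)\mapsto(s+1,t+1)$, and
$$K=pG_p+qG_pK=pG_p+qKG_p.\tag{A-3}$$
Integrating (A-3) shows that $g_p(s,\cdot)$ is a probability density whenever it is nonnegative. The next lemma adapts the inversion of Yannaros (1988b) to our setting.

**Lemma 1.** *If $N$ is a $p$-thinning, then $g_p(s,t)\ge0$ for almost all $(s,t)$. If $g_p(s,\cdot)\ge0$ almost everywhere for every $s\ge0$, then $N$ is a $p$-thinning.*

*Proof.* The $n$th factorial moment measure of $N$ has density $h(0,t_1)h(t_1,t_2)\cdots h(t_{n-1},t_n)$ for $t_1<\dots<t_n$. If $N$ is a $p$-thinning of $\xi$, the corresponding measure of $\xi$ is $p^{-n}$ times as large. In particular, $\xi$ has no multiple points.

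Two points $s<t$ of $\xi$ are consecutive with indicator $\sum_j(-1)^j\binom{\xi((s,t))}{j}$. Pairs of consecutive points therefore have intensity $p^{-1}h(0,s)$ times the kernel of
$$\sum_{j\ge0}(-1)^j(H/p)^{j+1}=H(pI+H)^{-1}=G_p .$$
The series converges absolutely on bounded sets because $\|H\|_z<p$ for large $z$. Since $h(0,s)>0$, the first claim follows.

Conversely, consider the Markov chain with kernel $G_p$ started at zero. It is locally finite, as $\sum_{n\ge1}G_p^n=H/p$. Its $p$-thinning has kernel $\sum_{n\ge1}pq^{n-1}G_p^n=K$. ∎

### A.2 Proof of Theorem 1

Let $N$ be a $p$-thinning of $\xi$. For a Borel set $S\subset(0,1)$ and $t>2$, put
$$a_j(t)=P\big(N(S)=1,\ N([0,t]\setminus S)=j\big).$$
Let $Y=\xi([0,t]\setminus S)$ and $X=P(N(S)=1\mid\xi)\,q^Y$. Then $a_0=E[X]$ and $a_1=(p/q)E[YX]$. Since $X\le q^Y$, Jensen's inequality for the concave function $x\log(1/x)$ gives
$$a_1(t)\le\frac{p}{q\log(1/q)}\;a_0(t)\log\frac1{a_0(t)}.\tag{A-4}$$
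On the other hand, for every Borel set $S'\subset(1,2)$,
$$a_0(t)=\int_Sk(0,s)\bar F_s(t-s)\,ds,\qquad a_1(t)\ge\int_S\int_{S'}k(0,s)k(s,u)\bar F_u(t)\,du\,ds .$$

Suppose that $\beta(\cdot)$ is not almost everywhere constant. Choose $b_1<b_2<1$ such that $\{\beta<b_1\}$ and $\{\beta>b_2\}$ both have positive measure. By (A-1), there are sets $S,S'$ of positive measure and constants $c,C>0$ such that, for all $x\ge1$,
$$\bar F_s(x)\le Cx^{-b_2}\quad(s\in S),\qquad \bar F_u(x)\ge cx^{-b_1}\quad(u\in S').$$
Then (A-4) gives $t^{-b_1}=O(t^{-b_2}\log t)$, which is false.

If $\beta=1$ almost everywhere and $\sigma$ is not almost everywhere constant, choose $\sigma_1<\sigma_2$ and sets of positive measure with $\sigma\le\sigma_1$ on $S$ and $\sigma\ge\sigma_2$ on $S'$. Now (A-4) gives $e^{-t/\sigma_2}=O(te^{-t/\sigma_1})$, which is also false. ∎

### A.3 Proof of Theorem 2

In Sections A.3–A.5, $k_\mu$ denotes the density with Laplace transform $1/(1+\mu z^\beta)$, and $K_\mu\varphi(s)=\int_0^\infty\varphi(s+x)k_\mu(x)\,dx$. Thus $K\varphi(s)=K_{m(s)}\varphi(s)$.

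(a) A periodic step function with unequal steps has an upward jump. Let $m=m_-$ on $(t_0-\tau,t_0)$ and $m=m_+>m_-$ on $(t_0,t_0+\tau)$. For bounded $\varphi$ supported in $(t_0,t_0+\tau)$, continuity of translation in $L^1$ gives
$$K^n\varphi(s)\to K_{m_-}K_{m_+}^{n-1}\varphi(t_0)\qquad(s\uparrow t_0).$$
The series for $G_p\varphi$ converges uniformly. By Lemma 1, the function $\sum_{n\ge1}p^{-n}(-q)^{n-1}k_{m_-}*k_{m_+}^{*(n-1)}$ is therefore nonnegative almost everywhere on $(0,\tau)$. Its Laplace transform is
$$\frac{1+m_+z^\beta}{(1+m_-z^\beta)(1+pm_+z^\beta)}.$$
For small $p$, the function thus equals $a_pk_{m_-}+(1-a_p)k_{pm_+}$ with $a_p=(m_+-m_-)/(pm_+-m_-)$. As $p\to0$, we have $a_p\to1-m_+/m_-<0$, while the mass of $k_{pm_+}$ concentrates at zero. The integral over $(\tau/2,\tau)$ becomes negative, a contradiction.

(b) Fix $p$. By Lemma 1 and (A-3), for almost every $s$,
$$\bar F_s(x)\ge q\int g_p(s,u)\bar F_u(x)\,du .$$
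Fatou's lemma and (A-1) yield $m\ge qG_pm$. So $c=(m-qG_pm)/p$ is periodic and, outside a null set, bounded and nonnegative. By (A-3), $Kc=G_pm$, and hence
$$m=pc+qKc\quad\text{almost everywhere}.$$
Put $\bar c=\int_0^1c$. The lower bound in (A-2) and the continuity of $m$ give $q\bar c\le\mu e^{\gamma/\mu}$ for every value $\mu$ of $m$. The upper bound gives
$$m(s)^2\le pm^*c(s)+m(s)\bar c+\beta\gamma\int_0^1c(s+x)x^{\beta-1}dx .$$
Integrating over a year, we get $\bar m^2\le\int_0^1m^2\le\bar c\,(pm^*+\bar m+\gamma)$. Eliminating $\bar c$ and letting $p\to0$ shows that, for every value $\mu$ of $m$,
$$\bar m-\gamma\le\frac{\bar m^2}{\bar m+\gamma}\le\mu e^{\gamma/\mu}.$$
If $m^*\le\gamma$, the claim is trivial. Otherwise $\mu=\max(m_*,\gamma)$ is a value of $m$, and $\mu e^{\gamma/\mu}\le\mu+(e-1)\gamma\le m_*+e\gamma$. The numerical bound follows from $\Gamma(1+\beta)>0.8856$. ∎

### A.4 Proof of Theorem 3

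We invert $K$ and apply a minimum principle. The link between positive resolvents and the sign of the inverse is classical for convolution kernels (Clément and Nohel, 1981); Feng and Li (2023) give a version for nonuniform meshes.

Let $\mathcal L$ and $C_b$ be the bounded Lipschitz and the bounded continuous functions on $[0,\infty)$. Then $A$ maps $\mathcal L$ into $C_b$. With $\omega(x)=\min(x,1)$, periodicity gives $|m(t)-m(s)|\le L\omega(|t-s|)$. In this subsection, constants may depend on $m$.

**Resolvent identities.** The operator $K_\mu=(I+\mu A)^{-1}$ is the resolvent of the stable subordinator. Thus
$$K_{\mu'}=\frac{\mu}{\mu'}K_\mu+\Big(1-\frac{\mu}{\mu'}\Big)K_{\mu'}K_\mu,\qquad K_\mu A\varphi=AK_\mu\varphi=\frac{\varphi-K_\mu\varphi}{\mu}.\tag{A-5}$$
The second identity extends from smooth functions to $\varphi\in\mathcal L$ by mollification. Put $J_\mu=(1-m/\mu)K$. Evaluating the second identity at $s$ with parameter $m(s)$ gives
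$$KA\varphi=\frac{\varphi-K\varphi}{m},\qquad K\Big(\frac\varphi\mu+A\varphi\Big)=\frac{\varphi-J_\mu\varphi}{m}.\tag{A-6}$$

**Regularity.** By (A-5), $\|k_\mu-k_{\mu'}\|_1\le2|1-\mu/\mu'|$. With $D_\tau\varphi=\varphi(\cdot+\tau)-\varphi$, it follows that
$$|D_\tau K\varphi|\le K|D_\tau\varphi|+C\tau\|\varphi\|_\infty .$$
So $K$ preserves $\mathcal L$. If a bounded $\varphi$ solves $\varphi=\varphi_0+aK\varphi$ with $\varphi_0,a\in\mathcal L$, then $|D_\tau\varphi|\le C'\tau+\|a\|_\infty K|D_\tau\varphi|$. Iteration shows that $\varphi\in\mathcal L$ if $\|a\|_\infty<1$. Using $\|K\|_z\to0$, it shows the same if $\varphi$ has bounded support.

**Solvability of (1).** The difference $w_s-\ell(\cdot-s)$ must solve a Volterra equation with kernel $O((t-u)^{\beta-1})$. Its forcing term at $t=s+x$ is bounded by $C\int_0^xy^{-\beta}(x-y)^{\beta-1}dy$, which does not depend on $x$. The Neumann series gives a unique locally integrable solution, and this solution is locally bounded on $[s,\infty)$. Define
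$$\nu(s,t)=m(t)w_s(t).$$

**Lemma 2.** *For each $\Phi\in\mathcal L$ there is exactly one function $K^{-1}\Phi\in C_b$ that $K$ maps to $\Phi$. For every $s$, we have $\int_s^\infty\omega(t-s)|\nu(s,t)|\,dt<\infty$ and*
$$K^{-1}\Phi(s)=\Phi(s)+\int_s^\infty\big(\Phi(s)-\Phi(t)\big)\nu(s,t)\,dt.\tag{A-7}$$

*Proof.* The kernel $J=J_{m^*}$ has total mass at most $1-m_*/m^*<1$. So $\varphi=(I-J)^{-1}(m\Phi)$ lies in $\mathcal L$, and by (A-6), $K$ maps $\varphi/m^*+A\varphi$ to $\Phi$.

For uniqueness, let $Kf=0$ with $f\in C_b$. By (A-5), $(I-J)K_{m^*}f=(m/m^*)Kf=0$. Hence $K_{m^*}f=0$, and then $K_\mu f=0$ for all $\mu$. Letting $\mu\to0$ gives $f=0$.

Fix $s$ and put $\tilde\varphi=(1-m(s)/m^*)K_{m(s)}\varphi$. From $\varphi=m\Phi+J\varphi$ and $\tilde\varphi(s)=J\varphi(s)$, we get
$$A\varphi(s)=m(s)A\Phi(s)+A\tilde\varphi(s)+\int_s^\infty\Big[(m(s)-m(u))\Phi(u)+\tilde\varphi(u)-J\varphi(u)\Big]\ell(u-s)\,du .$$
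By (A-5), $A\tilde\varphi(s)$ is the integral of $\varphi$ against a finite signed measure. The difference $\tilde\varphi(u)-J\varphi(u)$ is its integral against a measure of total variation at most $C\omega(u-s)$, and $\omega\ell$ is integrable. Finally, $\varphi$ is obtained from $\Phi$ by a kernel of bounded mass. Hence
$$K^{-1}\Phi(s)=m(s)A\Phi(s)+\int\Phi\,d\eta_s$$
for a finite signed measure $\eta_s$ on $[s,\infty)$. Its total mass is one because $K^{-1}1=1$. This proves (A-7) and the integrability claim with the measure $\nu_s(dt)=m(s)\ell(t-s)\,dt-\eta_s(dt)$ on $(s,\infty)$ in place of $\nu(s,t)\,dt$.

To identify $\nu_s$, take any $\varphi\in\mathcal L$ with compact support in $(s,\infty)$, and put $\Phi=(\varphi-J_{m(s)}\varphi)/m$. Then $\Phi(s)=0$, and (A-6) gives $K^{-1}\Phi(s)=A\varphi(s)$. Thus
$$\int\big(\varphi-J_{m(s)}\varphi\big)\frac{d\nu_s}{m}=\int\varphi(t)\ell(t-s)\,dt .$$
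The measure $(1-m/m(s))\,\nu_s/m$ is finite. By Fubini's theorem, $\nu_s/m$ has a density that solves (1) and differs from $\ell(\cdot-s)$ by an integrable function. This density is $w_s$. ∎

*Proof of Theorem 3.* Let $f\in\mathcal L$ be nonnegative with bounded support. Then $\Phi=G_pf$ is bounded, has bounded support, and satisfies $p\Phi=Kf-qK\Phi$. So $\Phi\in\mathcal L$, and Lemma 2 gives
$$f(s)=\Phi(s)+p\int_s^\infty\big(\Phi(s)-\Phi(t)\big)\nu(s,t)\,dt.\tag{A-8}$$

Suppose that $w_s\ge0$ for $s\in[0,1)$, and hence for all $s$. At a negative minimum of $\Phi$, the right side of (A-8) would be negative. So $G_pf\ge0$ everywhere, for all such $f$ and all $p$. By Lemma 1, $N$ is an exceedance limit.

Conversely, let $N$ be an exceedance limit. For $f$ as above, Lemma 1 gives $G_pf\ge0$ almost everywhere, and continuity gives it everywhere. So $g_p(s,\cdot)$ is a probability density for every $s$. Applying (A-3) to $K^{-1}\Phi$ yields
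$$\Phi=pG_pK^{-1}\Phi+qG_p\Phi\qquad(\Phi\in\mathcal L).$$
Hence $G_p\Phi\to\Phi$ as $p\to0$, so $G_p(s,\cdot)$ converges weakly to the point mass at $s$. If $\Phi\ge0$ has compact support in $(s,\infty)$, the same identity gives $G_pK^{-1}\Phi(s)\le0$. In the limit, $-\int\Phi(t)\nu(s,t)\,dt=K^{-1}\Phi(s)\le0$. Thus $w_s\ge0$ almost everywhere. ∎

### A.5 Proof of Theorem 4

We use an approximate inverse of $K$, in the spirit of Levi's parametrix method. Here $C,C_0,C_1$ depend only on $\beta$.

**Density bounds.** Put $\kappa(\mu,x)=k_\mu(x)/\mu$, with $\kappa=0$ for $x\le0$. The spectral representation of the Mittag-Leffler density reads $\kappa(\mu,x)=\ell(x)\Psi(\mu x^{-\beta})$, where
$$\Psi(v)=\gamma\int_0^\infty\frac{y^\beta e^{-y}\,dy}{1+2vy^\beta\cos(\pi\beta)+v^2y^{2\beta}} .$$
Thus $\Psi(0)=1$ and $\sup\Psi=\rho_\beta$. For $\beta\le1/2$ the denominator is at least one. For $\beta>1/2$ it is at least $\sin^2(\pi\beta)$, and $\Psi'(0)>0$. This proves the statements on $\rho_\beta$ in Section 2.3.

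The denominator is also at least $\cos^2(\pi\beta/2)(1+vy^\beta)^2$. Hence $\Psi(v)\le C/(1+v)$ and $|\Psi'(v)|\le C/(1+v)^2$. Put $\chi(x)=1/(x^\beta+m_*)$. For $\mu\ge m_*$, we obtain
$$\kappa\le C\ell(x)x^\beta\chi(x),\qquad|\partial_x\kappa|\le C\ell(x)x^{\beta-1}\chi(x),\qquad|\partial_\mu\kappa|\le C\ell(x)\chi(x).\tag{A-9}$$
Let $\delta=\log(1+m_*)/m_*$. Since $1/(1+m_*)\le\delta$ and $\int_1^\infty\chi(x)x^{-1}dx=\delta/\beta$, we have
$$\omega(x)\chi(x)\le\min(x^\beta,1)\chi(x)\le\delta,\qquad\int_0^\infty\omega(x)\chi(x)\frac{dx}x\le C\delta.\tag{A-10}$$

**An equation for $\nu$.** Define the kernel $Z(u,t)=(m(t)-m(u))\,\kappa(m(u),t-u)$. By (A-6),
$$K\big(\varphi+A(m\varphi)\big)=\varphi-Z\varphi\qquad(\varphi\in\mathcal L).$$
Fix $s$, and apply (A-7) to $\Phi=\varphi-Z\varphi$ with $\varphi$ compactly supported in $(s,\infty)$. Fubini's theorem, which is justified by (A-14) below, gives for almost all $t>s$
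$$\nu(s,t)=m(t)\ell(t-s)-Z(s,t)+\int_s^\infty\nu(s,u)\big(Z(u,t)-Z(s,t)\big)\,du.\tag{A-11}$$
Write $t=s+x$ and $u=s+y$, and define
$$\theta(x)=\frac{\nu(s,t)}{m(s)\ell(x)},\qquad\psi(x)=\Psi\big(m(s)x^{-\beta}\big),\qquad r(x)=\frac{m(t)-m(s)}{m(s)}\big(1-\psi(x)\big),$$
$$R(x,y)=\big(m(t)-m(u)\big)\frac{\kappa(m(u),x-y)-\kappa(m(s),x)}{\ell(x)},\qquad b=\int_0^\infty\theta(y)\big(m(s)-m(u)\big)\ell(y)\,dy .$$
By Section A.4, $\theta$ is bounded on each interval $(0,X]$, and $\int\omega|\theta|\ell<\infty$. In particular, $b$ is finite. Since $Z(u,t)-Z(s,t)=\ell(x)[(m(s)-m(u))\psi(x)+R(x,y)]$, equation (A-11) becomes
$$\theta(x)=1+b\psi(x)+r(x)+\int_0^\infty\theta(y)R(x,y)\ell(y)\,dy.\tag{A-12}$$

**The remainder.** We claim that, with $\varepsilon_0=C_0L(1+L)\delta$ and for all $x>0$,
$$|r(x)|+\int_0^\infty|R(x,y)|\ell(y)\,dy\le\varepsilon_0,\qquad L\int_0^\infty\omega\psi\ell\le\varepsilon_0.\tag{A-13}$$
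The second bound follows from (A-9) and (A-10). From $|1-\Psi(v)|\le Cv/(1+v)$, we get $|r|\le CL\omega\chi\le CL\delta$. The integral of $|R|$ has three contributions.

1. For $y\le x/2$, the mean value theorem and (A-9) give $|R(x,y)|\le CL\omega(x)\chi(x)\big(yx^{\beta-1}+L\omega(y)\big)$. This contributes at most $CL(1+L)\omega(x)\chi(x)$.

2. For $y>x/2$, we have $|m(t)-m(u)|\le L\omega(y)$. The term containing $\kappa(m(s),x)$ contributes at most $CLx^\beta\chi(x)\int_{x/2}^\infty\omega\ell\le CL\min(x^\beta,1)\chi(x)$.

3. For $x/2<y<x$, we have $\ell(y)\le C\ell(x)$. With $z=x-y$, the term containing $\kappa(m(u),x-y)$ contributes at most $CL\int_0^\infty\omega(z)\chi(z)z^{-1}dz$.

Now (A-10) proves (A-13). For $y>x$, we also have $|R(x,y)|\le\rho_\beta L\omega(y)$. Therefore
$$\int_0^\infty|\theta(y)R(x,y)|\ell(y)\,dy\le\varepsilon_0\operatorname*{ess\,sup}_{y\le x}|\theta(y)|+\rho_\beta L\int_0^\infty\omega|\theta|\ell .\tag{A-14}$$
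The right side is locally bounded in $x$, as was needed for (A-11).

**Solving the equation.** Assume $\varepsilon_0\le1/2$. Taking essential suprema over $(0,X]$ in (A-12) and using (A-14) bounds $\theta$ independently of $X$. So $\zeta=\theta-1-b\psi$ is bounded, and (A-13) gives $\|\zeta\|_\infty\le\varepsilon_0(2+\rho_\beta|b|+\|\zeta\|_\infty)$. Hence
$$\|\zeta\|_\infty\le C\varepsilon_0(1+|b|).$$
Inserting $\theta=1+b\psi+\zeta$ into the definition of $b$ gives
$$|b-Am(s)|\le\varepsilon_0|b|+CL\|\zeta\|_\infty\le C_1(1+L)\varepsilon_0(1+|b|).$$
Assume also $C_1(1+L)\varepsilon_0\le1/2$. Since $|Am|\le CL$, we get $1+|b|\le C(1+L)$, and so
$$\|\theta-1-Am(s)\psi\|_\infty\le C(1+L)^2\varepsilon_0 .$$
Choose $C_\beta$ so large that this bound is at most $\varepsilon$ and that $\varepsilon\le1$ implies both assumptions on $\varepsilon_0$. Then, for every $s$ and almost every $x>0$,
$$\left|\frac{\nu(s,s+x)}{m(s)\ell(x)}-1-Am(s)\,\Psi\big(m(s)x^{-\beta}\big)\right|\le\varepsilon .$$
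The continuous function $1+Am(s)\Psi(m(s)x^{-\beta})$ has infimum $1-\Delta(m)$ over $s$ and $x$. If $\Delta(m)\le1-\varepsilon$, it follows that $\nu(s,\cdot)\ge0$ almost everywhere for every $s$. If $\Delta(m)>1+\varepsilon$, then for some $s$ the function $\nu(s,\cdot)$ is negative almost everywhere on an interval. Theorem 3 completes the proof. ∎

### A.6 Proof of Theorem 5

Mark the quantities of the thinned process by a prime, and put $m(s)=\sigma(s)^{\beta(s)}$. The first retained point has a positive density. Conditioning on it and then on the next point of $N$ gives, for almost every $s$,
$$k'(s,t)=k(s,t)p(t)+\int_s^tk(s,u)q(u)k'(u,t)\,du.\tag{A-15}$$
All statements below hold almost everywhere.

Since $\sup p<1$, Theorem 1 shows that $\beta'$ is constant. As $x\to0$, we have $\sup_uF'_u(x)\to0$, so (A-15) gives $F'_s(x)\sim p(s)F_s(x)$. By (A-1),
$$\beta=\beta',\qquad m=pm' .$$

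Suppose that $\beta=1$. Theorem 1 shows that $\sigma'$ is constant. For fixed $s$, equation (A-15) is then a linear Volterra equation of the second kind for $p$ on $[s,\infty)$, with continuous kernel. The constant $\sigma(s)/\sigma'$ solves it. By uniqueness, $p$ is constant, and so is $\sigma=p\sigma'$.

Suppose now that $\beta<1$. From (A-15),
$$\bar F'_s(x)\ge\bar F_s(x)+\int_s^{s+x}k(s,u)q(u)\bar F'_u(x)\,du .$$
Fatou's lemma and (A-1) give $m'\ge m+K(qm')$. So the periodic function $v=qm'=m'-m$ satisfies $v\ge Kv$. With $v_*=\operatorname{ess\,inf}v$, the bound (A-2) gives
$$v(s)-v_*\ge e^{-\gamma/m^*}\int_0^1(v-v_*).$$
Taking the essential infimum shows that $qm'$ is constant.

It remains to show that $q$ is constant. Regard $K$ and $K'$ as transition kernels on the circle $\mathbb R/\mathbb Z$, and write $\lambda K$ for the image of a density $\lambda$. By (A-2), both kernels satisfy Doeblin's condition, so each has a unique invariant density up to a factor. Let $\lambda$ be that of $K$. Equation (A-15) gives $\lambda K'=\lambda p+(\lambda q)K'$, so $\lambda p$ is invariant for $K'$.

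For periodic $\varphi\in\mathcal L$, (A-6) gives
$$\int\lambda m\,KA\varphi=\int\lambda\,(\varphi-K\varphi)=0 .$$
Taking $\varphi(s)=e^{2\pi ijs}$ with integers $j\ne0$ shows that $(\lambda m)K$ equals the constant $c=\int\lambda m$. The same argument applies to $K'$. Since $\lambda pm'=\lambda m$, it gives $(\lambda m)K'=c$.

Integrating (A-15) against $\lambda m$ now yields $c=cp+c\,(qK')$, that is, $qK'=q$. So $q$ is proportional to $\lambda p$, and $\lambda m=\lambda pm'$ is proportional to the constant $qm'$. The identity $(\lambda m)K'=c$ then says that constants are invariant for $K'$. By uniqueness, $q$ is constant. Hence $m'$ and $m=pm'$ are constant as well. ∎
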